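# Polynomial-time efficiency of model selection and averaging in high-dimensional multivariate linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the asymptotic efficiency of $C_p$-type criteria can be achieved in polynomial time in normal multivariate regression under Mahalanobis loss, when each group of responses takes its own model from a list. Let $\kappa$ bound the condition number of the unknown error covariance matrix. Under the conditions of Imori (2021), with covariance eigenvalues bounded above and below, we construct for each $\varepsilon>0$ a polynomial-time average of $s$ least squares fits whose loss is asymptotically at most $\max\{1,\kappa/s+\varepsilon\}$ times that of the best candidate model. Conversely, suppose that each group chooses one of polynomially many explanatory variables and that the number of groups diverges, however slowly. Under the randomized exponential time hypothesis, no polynomial-time estimator using $s$ variables per response has a worst-case ratio below $\kappa/s$, although the modified $C_p$ is efficient on the same problems. In this setting the optimal ratio for polynomial-time selection is therefore exactly $\kappa$, and averaging restores efficiency if $s>\kappa$ but not if $s<\kappa$. If $\mathrm{NP}\ne\mathrm{RP}$, a worst-case excess ratio of order $\kappa-1$ remains even when each of polynomially many responses chooses between two nested models.

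Key words: Asymptotic efficiency; Computational complexity; Model averaging; Multivariate linear regression; Variable selection.

## 1 Introduction

The main theoretical reason for using the $C_p$ criterion of Mallows (1973) is that its minimizer predicts asymptotically as well as the best candidate model. This property is called asymptotic loss efficiency (ALE) when it holds in probability (Li 1987), and asymptotic mean efficiency (AME) when it holds in expectation (Shibata 1983).

Imori (2021) proved both properties for the modified $C_p$ ($MC_p$) of Fujikoshi and Satoh (1997) in multivariate regression, allowing the number of responses to be proportional to the sample size $n$. A distinctive feature of that work is that different groups of responses may have different models. It verifies its conditions for a fixed number of groups, and names the case of a separate model for every response as an important further problem.

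With $G$ groups and $\ell$ models per group there are $\ell^G$ candidates. Correlation between responses prevents the criterion from splitting over groups, so exhaustive minimization is not feasible when $G$ is large. For consistent selection of a common model, fast substitutes for exhaustive search are available (Bai, Fujikoshi and Hu 2018, Oda and Yanagihara 2020). We ask whether efficient selection of group-specific models has such a substitute, and if not, what must be given up.

We answer both questions in terms of a bound $\kappa$ on the condition number of the covariance matrix. Under Imori's conditions and bounded eigenvalues, selecting separately in each group loses at most a factor $\kappa$. We show that no polynomial-time selection procedure has a better worst-case factor once $G\to\infty$ and the lists have polynomial size. This is conditional on the randomized exponential time hypothesis, or on $\mathrm{NP}\neq\mathrm{RP}$ if $G$ grows polynomially. If each group may average $s\le\kappa$ models, the optimal factor becomes $\kappa/s$. For $s>\kappa$, a polynomial-time average does as well as the best of all $\ell^G$ candidates.

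Earlier hardness results for variable selection include Natarajan (1995), Zhang, Wainwright and Jordan (2014) and Foster, Karloff and Thaler (2015). They concern a search among very many subsets for a single response. Here each single-response problem is easy, and the difficulty comes only from the correlation of the errors. To our knowledge, the sharp constant for this problem was not known. Peng and Yang (2022) and Cui and Yang (2026) determine when averaging has a smaller oracle risk than selection. Our results give a different, computational reason to average.

Several ingredients of the proofs are borrowed. Our objective function is the Q-aggregation criterion (Dai, Rigollet and Zhang 2012, Bellec 2018), restricted to product distributions. Convexifying a discrete quadratic problem through its diagonal goes back to Hammer and Rubin (1970), and Skutella (2001) combined it with independent rounding. Guruswami and Sinop (2011) give related eigenvalue guarantees. Sparsifying an average by sampling is Maurey's argument (Pisier 1981). The lower bound uses a construction of Khot (2002), and the encoding of constraints by a linear subspace is in the spirit of Guruswami, Raghavendra, Saket and Wu (2016).

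Section 2 describes the framework. Section 3 gives the procedure and its guarantee, Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Supplementary materials.

## 2 Model selection framework

### 2.1 True and candidate models

We observe an $n\times p_n$ matrix

$$Y=\Gamma+\mathcal E\Sigma^{1/2},$$

where $\mathcal E$ has independent $N(0,1)$ entries, and $\Gamma$ and the positive definite matrix $\Sigma$ are unknown. The non-stochastic $n\times k_n$ matrix $X$ of explanatory variables has full column rank. For a nonempty set $m\subset\{1,\ldots,k_n\}$, let $P_m$ be the projection onto the span of the corresponding columns of $X$. The projection for the full set is $P_F$.

The responses are partitioned into $G_n$ groups, and $Y_g$ consists of the columns in group $g$. Groups may be single responses. Each group has a list $\mathcal L_g$ of subsets, and the set of candidate models is

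$$\mathcal M_n=\mathcal L_1\times\cdots\times\mathcal L_{G_n}.$$

For $M=(m_1,\ldots,m_{G_n})$, the least squares fit $\hat\Gamma(M)$ has blocks $P_{m_g}Y_g$. Let $k_j(M)$ be the number of variables used for the $j$th response, and $d(M)=\sum_jk_j(M)$.

### 2.2 Loss and risk functions

For symmetric $V$, write $\langle A,B\rangle_V=\mathrm{tr}(AVB^\top)$ and $\|A\|_V^2=\langle A,A\rangle_V$. The subscript is dropped when $V=I$. With $\Theta=\Sigma^{-1}$, the loss of an estimate $\tilde\Gamma$ is

$$L(\tilde\Gamma)=\|\tilde\Gamma-\Gamma\|_\Theta^2 .$$

Put $L(M)=L(\hat\Gamma(M))$ and $R(M)=E(L(M))$. Their minima over $\mathcal M_n$ are $L^*$ and $R^*$.

A weight vector $w=(w_1,\ldots,w_{G_n})$ consists of a probability vector on each list. The symbol $E_w$ denotes expectation, with the data held fixed, over a random $M$ whose components are drawn independently from the $w_g$. Put $\hat\Gamma(w)=E_w\hat\Gamma(M)$ and $L(w)=L(\hat\Gamma(w))$. We identify a model with its degenerate weight vector. We call $\hat\Gamma(w)$ an *$s$-average* if each $w_g$ has at most $s$ nonzero entries, so that selection is the case $s=1$.

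### 2.3 Procedures and asymptotic efficiency

An estimator $\tilde\Gamma$ *attains the ratio $\rho$ in probability* if

$$Pr\{L(\tilde\Gamma)\le(\rho+\varepsilon)L^*\}\to1\quad\text{for every }\varepsilon>0.$$

It attains $\rho$ *in mean* if $\limsup E(L(\tilde\Gamma))/R^*\le\rho$. The value $\rho=1$ corresponds to ALE and AME. The inequalities are one-sided because an average can beat every candidate.

A *polynomial-time procedure* is a possibly randomized Turing machine whose running time is polynomial in the length of its input. The input consists of a rational matrix $X$, the partition, the lists, and $Y$ rounded to a number of binary places polynomial in $n$.

Finally, let

$$S=\frac{Y^\top(I-P_F)Y}{n-k_n},\qquad V=\Big(1-\frac{p_n+1}{n-k_n}\Big)S^{-1},$$

$$C(w)=\|P_FY-\hat\Gamma(w)\|_V^2+2E_wd(M).$$

Up to a term free of $M$, $C(M)$ is the criterion $MC_p$.

## 3 Asymptotic efficiency of sparse averages

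We use the following conditions.

(C1) $k_n/n\to c_k$ and $p_n/n\to c_p$, where $c_k+c_p<1$.

(C2) The operator norm of $(I-P_F)\Gamma\Sigma^{-1/2}$ is $o(n^{1/2})$.

(C3) The eigenvalues of $\Sigma$ lie in $[\lambda^{-1},\lambda]$ for a constant $\lambda$.

(C4) $\sum_{M\in\mathcal M_n}\delta^{R(M)}\to0$ for every $\delta\in(0,1)$.

(C5) $\log\#(\mathcal M_n)=o(n)$.

(C6) $\max_MR(M)/R^*=O(\exp(n^{\gamma_0}))$ for some $\gamma_0\in(0,1)$.

These are the conditions of Imori (2021), except that (C3) is the sufficient condition given there for the third one. By Theorems 3.1 and 3.2 of that paper, the exact minimizer of $MC_p$ has ALE and AME under (C1)–(C6). When $G_n$ is bounded, exhaustive search finds it in polynomial time. Our upper bounds do not need (C6).

Let $\mathcal D(\Theta)$ be the block diagonal part of $\Theta$ with respect to the groups. We measure the dependence between groups by

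$$\kappa(\Sigma)=\min\{\kappa>0:\ \kappa\Theta-\mathcal D(\Theta)\text{ is positive semidefinite}\}.$$

This number lies between 1 and the condition number of $\Sigma$. It equals 1 when the groups are independent.

For $a\in[0,1]$, define

$$\hat Q_a(w)=(1-a)C(w)+aE_wC(M),\qquad Q_a(w)=(1-a)L(w)+aE_wL(M).$$

Because the groups are drawn independently,

$$Q_a(w)=L(w)+a\big\{E_w\|\hat\Gamma(M)\|^2_{\mathcal D(\Theta)}-\|\hat\Gamma(w)\|^2_{\mathcal D(\Theta)}\big\}.\tag{1}$$

The first term in braces is linear in $w$. Hence $Q_a$ is a quadratic polynomial with quadratic part $\|\hat\Gamma(w)\|^2_{\Theta-a\mathcal D(\Theta)}$, and it is convex for $a\le1/\kappa(\Sigma)$. On the other hand, $Q_{1/s}(w)$ is the expected loss of the average of $s$ independent draws from $w$. These two facts explain the threshold $s=\kappa$.

Formula (1) also holds with $(\hat Q_a,C,V)$ in place of $(Q_a,L,\Theta)$. However, $V$ is not consistent in operator norm when $c_p>0$, so $\hat Q_a$ need not be convex. We show that a local search suffices nevertheless.

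Fix an integer $s\ge1$ and a rational $\tau\in(0,1]$, and put $\bar a=\tau+(1-\tau)/s$. The procedure is as follows.

**Step 1.** In each group take a model with the smallest residual sum of squares, and call the result $M^0$. If $V$ is undefined or not positive definite, or if $\mathrm{tr}(V)+\mathrm{tr}(V^{-1})>n^2$, return $M^0$. Otherwise put $U=C(M^0)$.

**Step 2.** For each $a\in\{\bar a/n,2\bar a/n,\ldots,\bar a\}$, start from $w=M^0$. While $\hat Q_a$ can be lowered by more than $U/n^5$ by moving weight $1/n$ between two models of one group, make such a move.

**Step 3.** For each resulting $w$, consider $s$ independent draws from every $w_g$, with relative frequencies $\bar w$. Fix the $sG_n$ draws one at a time, each at a value that minimizes the conditional expectation of $\hat Q_\tau(\bar w)$.

**Step 4.** Among $M^0$ and the $n$ vectors from Step 3, return one that minimizes $\hat Q_\tau$.

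We denote the output by $\hat w$. The procedure uses no knowledge of $\Sigma$.

**Theorem 3.1.** *The procedure is deterministic, runs in polynomial time and returns an $s$-average. Suppose that (C1)–(C5) hold, and let $\rho_n=\max\{1,\bar a\,\kappa(\Sigma)\}$. Then*

$$\frac{L(\hat w)}{L^*}\le\rho_n+o_p(1),\qquad \frac{E(L(\hat w))}{R^*}\le\rho_n+o(1).$$

*In particular, if $\kappa(\Sigma)\le\kappa<s$ and $\tau\le1/\kappa-1/s$, the ratio 1 is attained both in probability and in mean.*

For $s=1$ the ratio is $\kappa(\Sigma)$. The weaker guarantee given by the condition number is attained by a rule that ignores the correlations. When groups are single responses, this rule is the univariate $C_p$.

**Proposition 3.2.** *Suppose that (C1)–(C5) hold and that the condition number of $\Sigma$ is at most $\kappa$. The minimizer of $\|Y-\hat\Gamma(M)\|^2+2\sum_jS_{jj}k_j(M)$, which can be found group by group, attains the ratio $\kappa$ in probability.*

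## 4 Asymptotic inefficiency of polynomial-time procedures

Our lower bounds rest on the following problem. An instance has $N$ constraints, each listing the allowed pairs of values for two distinct variables. The problem $\mathrm{Gap}(\varepsilon_0)$ is to distinguish instances in which some assignment satisfies all constraints from those in which every assignment violates at least $\varepsilon_0N$ of them. By the PCP theorem (Arora et al. 1998), it is NP-hard for some $\varepsilon_0>0$. We consider two hypotheses.

(H1) $\mathrm{NP}\ne\mathrm{RP}$.

(H2) For some $\varepsilon_0>0$, no bounded-error randomized algorithm solves $\mathrm{Gap}(\varepsilon_0)$ in time $f(N)$ times a fixed polynomial of the input length, for any computable $f$.

Hypothesis (H2) is the randomized form of the parameterized inapproximability hypothesis of Lokshtanov et al. (2020). Guruswami, Lin, Ren, Sun and Wu (2024) derived that hypothesis from the exponential time hypothesis by a reduction from 3SAT. Hence (H2) follows from the randomized exponential time hypothesis, which states that randomized algorithms for 3SAT need time exponential in the number of variables.

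Call a procedure *$s$-sparse* if it outputs at most $s$ columns of $X$ for each response, and estimates the mean of that response by some vector in their span. When the lists consist of single variables, this includes all $s$-averages. It also includes any refitting of the coefficients, for example by generalized least squares.

Given $\kappa>1$, call a sequence $(X,\Gamma,\Sigma)$ *admissible* if (C1)–(C6) hold, $P_F\Gamma=\Gamma$, and the eigenvalues of $\Sigma$ lie in $[1/\kappa,1]$. Thus $MC_p$ has ALE and AME along every admissible sequence.

**Theorem 4.1.** *Fix $\kappa>1$, $\beta>0$ and an integer $s\ge1$. Prescribe $k_n$, $p_n$ and partitions into $G_n$ groups, computable in time polynomial in $n$. Assume that (C1) holds, $G_n$ is nondecreasing, $k_n\ge n^\beta$ for large $n$, and $G_n\log k_n=o(n)$. Let every list be $\{\{1\},\ldots,\{k_n\}\}$. Suppose that either*

*(i) $G_n\ge n^\beta$ for large $n$ and (H1) holds, or*

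*(ii) $G_n\to\infty$ and (H2) holds.*

*Then for no $\rho<\kappa/s$ does a polynomial-time $s$-sparse procedure attain the ratio $\rho$, in probability or in mean, along every admissible sequence.*

Taking $\tau$ small in Theorem 3.1 gives the following consequence.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, consider the ratios that a polynomial-time $s$-average can attain along every admissible sequence. If $s\le\kappa$, their infimum is $\kappa/s$, both in probability and in mean. If $s>\kappa$, the ratio 1 is attained.*

The hard instances have a factor covariance $\Sigma=\Pi+(I-\Pi)/\kappa$, where $\Pi$ is a projection. Each response has several variables that fit it equally well. One joint choice aligns the biases with the factors, where they cost $\kappa$ times less. Finding even a small part of this alignment solves $\mathrm{Gap}(\varepsilon_0)$. Without it, $s$ variables reduce the squared bias by at most a factor $s$.

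These instances have strongly correlated explanatory variables. The next theorem shows that inefficiency of the same order occurs with an orthonormal design and the shortest possible nested list.

**Theorem 4.3.** *Assume (H1). Let $p_n=k_n=\lfloor n^{1/2}\rfloor$, and let $X$ consist of the first $k_n$ columns of $I_n$. Let each response be its own group, with the list $\{\{1\},\{1,\ldots,k_n\}\}$. There is an absolute constant $c_0>0$ with the following property. For every $\kappa>1$ and $\rho<1+c_0(\kappa-1)$, no polynomial-time selection procedure attains the ratio $\rho$, in probability or in mean, along every admissible sequence.*

By Theorem 3.1, the optimal ratio in this setting lies between $1+c_0(\kappa-1)$ and $\kappa$.

## 5 Conclusions

With a diverging number of groups, the statistical conditions for efficiency of $MC_p$ do not ensure that an efficient selection can be computed. In the setting of Theorem 4.1, the best worst-case ratio for polynomial-time selection is $\kappa$, which is already attained by ignoring the correlations. Averaging a bounded number of models removes this loss, and the threshold for that number is $\kappa$.

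The lower bounds are conditional and concern the worst case. They do not exclude fast efficient selection for special covariance structures. The upper bounds assume normal errors and bounded eigenvalues, and we have not optimized the running time. When $s=\kappa$ exactly, we obtain every ratio above 1 but do not claim the ratio 1 itself. The exact constant for nested lists remains open.

## A Supplementary materials

Section A.1 contains three lemmas. Section A.2 proves the upper bounds, and Sections A.3 and A.4 prove the lower bounds. Throughout, $n$ is sufficiently large. The positive constants $K$ and $c$ may change from line to line. The constant $c$ may depend on the accuracy parameter $\eta$ below, but $K$ does not.

### A.1 Preliminaries

The first lemma extends the comparison of $MC_p$ with the loss in Imori (2021) to all weight vectors.

**Lemma A.1.** *Assume (C1)–(C5) and fix $\eta\in(0,1/2)$. There are an event $\mathcal G$ with $Pr(\mathcal G^c)\le e^{-cn}$, a random variable $B_n$, and a random variable $Z_n\ge0$ with $E(Z_n)\to0$, such that the following hold on $\mathcal G$. The eigenvalues of $V$ lie in $[1/K,K]$, $\|\mathcal E\|^2\le2n^2$, and for all $M$ and $w$,*

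$$|L(M)-R(M)|\le\eta R(M)+Z_n,\tag{2}$$

$$|C(w)-B_n-L(w)|\le\eta E_wL(M)+Z_n.\tag{3}$$

*Proof.* Let the columns of $J$ be an orthonormal basis of the range of $I-P_F$. Then

$$(n-k_n)\Sigma^{-1/2}S\Sigma^{-1/2}=W^\top W,\qquad W=J^\top\mathcal E+J^\top\Gamma\Sigma^{-1/2}.$$

By (C1), the singular values of $J^\top\mathcal E$ lie in $[n^{1/2}/K,Kn^{1/2}]$ with probability at least $1-e^{-cn}$ (Wainwright 2019, Theorem 6.1). On this event, (C2) and (C3) give the eigenvalue bounds for $V$. They also show that $V$ differs by $o(1)$ in operator norm from the matrix $V_0$ computed with $\Gamma=0$.

For a fixed unit vector $x$, Theorem 3.2.12 of Muirhead (1982) gives

$$(n-k_n-p_n-1)\frac{x^\top\Theta x}{x^\top V_0x}\sim\chi^2_{n-k_n-p_n+1}.$$

Apply the chi-square tail bound to the $p_n$ eigenvectors of the symmetric part of a fixed matrix $A$. With $\|\cdot\|_*$ denoting the trace norm, this yields

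$$Pr\big(|\mathrm{tr}\{(V-\Theta)A\}|>\eta\|A\|_*\big)\le e^{-cn}.\tag{4}$$

The same bound holds when $A$ is a function of $P_FY$, which is independent of $S$.

Next put $e=P_F(Y-\Gamma)$, $r_M=\hat\Gamma(M)-P_F\Gamma$ and $b_n=\|(I-P_F)\Gamma\|_\Theta^2$. Then

$$L(M)=b_n+\|r_M\|_\Theta^2,\qquad C(M)=\|e\|_V^2+T_V(M)+2d(M),$$

where $T_V(M)=\|r_M\|_V^2-2\langle e,r_M\rangle_V$. Given $V$, the mean of $T_V(M)$ is $\mathrm{tr}(VA_M)$, where

$$A_M=E(r_M^\top r_M)-2\,\mathrm{diag}\{k_j(M)\}\Sigma .$$

By (C3), $d(M)\le KR(M)$ and $\|A_M\|_*\le KR(M)$. Moreover,

$$\mathrm{tr}(\Theta A_M)+2d(M)=R(M)-b_n .$$

Fix $V$ with operator norm at most $K$. Both $T_V(M)$ and $L(M)$ are polynomials of degree two in $\mathcal E$. Their linear parts have squared norm at most $K\|E(r_M)\|^2\le KR(M)$. Their quadratic parts have operator norm at most $K$ and squared Frobenius norm at most $Kd(M)$, because the fitting map is a projection of rank $d(M)$. Let $\Delta$ be the deviation of either polynomial from its mean. The tail bounds for Gaussian linear and quadratic forms (Imori 2021, Lemmas A.1 and A.3) give

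$$Pr\{|\Delta|>\eta R(M)+x\}\le4\exp[-c\{R(M)+x\}],\qquad x\ge0.\tag{5}$$

Let $Z_n$ be the sum of $(|\Delta|-\eta R(M))_+$ over both polynomials and all $M$, set to zero if the eigenvalue bounds for $V$ fail. By (5) and (C4), $E(Z_n)\to0$.

Let $\mathcal G$ be the event that the eigenvalue bounds hold, that $\|\mathcal E\|^2\le2n^2$, and that the event in (4) occurs for none of the matrices

$$A_M,\qquad(\hat\Gamma(M)-\hat\Gamma(M'))^\top(\hat\Gamma(M)-\hat\Gamma(M')),\qquad M,M'\in\mathcal M_n .$$

By (C5), $Pr(\mathcal G^c)\le e^{-cn}$. On $\mathcal G$ we have (2), and hence $R(M)\le2\{L(M)+Z_n\}$. With $B_n=\|e\|_V^2-b_n$, it follows that

$$|C(M)-B_n-L(M)|\le K\{\eta L(M)+Z_n\}.$$

For independent draws $M,M'$ from $w$,

$$C(w)-L(w)=E_w\{C(M)-L(M)\}-\tfrac12E_w\|\hat\Gamma(M)-\hat\Gamma(M')\|^2_{V-\Theta}.$$

On $\mathcal G$, the last term is at most $K\eta E_wL(M)$ in absolute value. Rescaling $\eta$ and $Z_n$ proves (3). □

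**Lemma A.2.** *Suppose that a procedure attains the ratio $\rho$, in probability or in mean, along every admissible sequence. Let $\mathcal I_n$ be nonempty sets of triples $(X,\Gamma,\Sigma)$ such that every sequence drawn from them is admissible. Then for every $\rho'>\rho$,*

$$\liminf_{n\to\infty}\ \inf_{\mathcal I_n}Pr\{L(\tilde\Gamma)\le\rho'R^*\}>0.$$

*Proof.* Choose a triple within $1/n$ of the infimum for each $n$. For attainment in mean, apply Markov's inequality along this sequence. For attainment in probability, take $\rho''\in(\rho,\rho')$. Then $Pr\{L(\tilde\Gamma)\le\rho''L^*\}\to1$, while $Pr(\rho''L^*>\rho'R^*)\le\rho''/\rho'<1$ because $E(L^*)\le R^*$. □

Our reductions construct a rational triple, simulate the rounded data and run the procedure. The rounded data can be simulated in polynomial time with total variation error $o(1)$. Indeed, the entries of $Y$ have bounded marginal densities, so generating them with $n$ additional binary places gives the correct rounding with probability $1-o(1)$.

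A *projection game* is a bipartite graph with left vertices $u$ and right vertices $v$, a finite label set for each vertex, and a map $\pi_{uv}$ from the labels of $u$ to those of $v$ for each edge $u\sim v$. A labeling $(a_u,b_v)$ satisfies the edge if $\pi_{uv}(a_u)=b_v$. The *value* of the game is the largest fraction of edges that one labeling satisfies.

**Lemma A.3.** *Fix $\varepsilon_0,\delta>0$. There are constants $D$ and $q$, and a polynomial-time map from instances of $\mathrm{Gap}(\varepsilon_0)$ to projection games, with the following properties.*

*(a) There are $N^q$ left vertices, each with $D$ neighbors, and no right vertex is isolated.*

*(b) Two distinct left vertices have at most $\delta D$ common neighbors.*

*(c) Satisfiable instances give value 1, and the other instances give value at most $\delta$.*

*Proof.* We may assume that every constraint allows some pair and that every variable occurs. Take the constraints as left vertices, labeled by their allowed pairs, and the variables as right vertices. This game has value 1 or at most $1-\varepsilon_0/2$ in the two cases.

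By Rao (2011), the $r$-fold product of a projection game of value at most $1-\varepsilon$ has value at most $\exp(-c\varepsilon^2r)$, with $c$ absolute. Choose a constant $r$ that brings the value below $\delta$. The product has left degree $2^r$.

Now use the construction of Khot (2002) with $T=\lceil1/\delta\rceil$. The new left vertices are tuples $(u_1,\ldots,u_T)$, with tuples of labels. A neighbor is obtained by choosing a position $l$ and replacing $u_l$ by one of its neighbors. The edge map applies the old map in position $l$ and the identity elsewhere.

Value 1 is preserved. Fixing $l$ and the other positions gives a copy of the old game, so the bound $\delta$ is preserved too. Two distinct tuples can share neighbors for only one position $l$, which gives (b) with $D=T2^r$. □

### A.2 Proofs of Theorem 3.1 and Proposition 3.2

*Proof of Theorem 3.1.* By the empirical version of (1), the coefficients of $\hat Q_a$ can be computed in polynomial time. Since $\hat Q_a\ge0$ and $\hat Q_a(M^0)=U$, each search in Step 2 makes at most $n^5$ moves. The weights are multiples of $1/n$. Step 3 needs only expectations of a quadratic polynomial in independent indicator vectors. This proves the first assertion.

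We first analyze the procedure with unrounded data, on the event $\mathcal G$. There it does not stop at Step 1. By (3), for all $w$ and $a\in(0,1]$,

$$|\hat Q_a(w)-B_n-Q_a(w)|\le(\eta/a)Q_a(w)+Z_n.\tag{6}$$

Let $a$ be the largest grid point not exceeding $1/\kappa(\Sigma)$. It is bounded away from zero, $\bar a/a=\rho_n+o(1)$, and $Q_a$ is convex. Let $w$ be the result of Step 2 for this $a$. Let $w^*$ be the weight vector of a model $(m_g^*)$ with loss $L^*$, and put $F=Q_a(w)+L^*$.

For every $m$ with $w_g(m)>0$, moving weight $1/n$ from $m$ to $m_g^*$ changes $\hat Q_a$ by at least $-U/n^5$. The second-order part of this change is at most $Kn^{-2}\|(P_m-P_{m_g^*})Y_g\|^2$. Multiply by $nw_g(m)$ and sum over $g$ and $m$. Since $G_n\le n$,

$$\nabla\hat Q_a(w)^\top(w^*-w)\ge-\frac U{n^3}-\frac KnE_w\|\hat\Gamma(M)-\hat\Gamma(w^*)\|^2\ge-\frac Kn(F+1).\tag{7}$$

The last step uses $E_wL(M)\le Q_a(w)/a$. It also uses $U\le K(L^*+n^2)$, which follows from the choice of $M^0$.

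Let $w'=(w+w^*)/2$. Because $\hat Q_a$ is quadratic,

$$\hat Q_a(w^*)=\hat Q_a(w)+\nabla\hat Q_a(w)^\top(w^*-w)+2\{\hat Q_a(w)+\hat Q_a(w^*)-2\hat Q_a(w')\}.$$

By convexity, $Q_a(w')\le F/2$, and the expression in braces is nonnegative when $\hat Q_a$ is replaced by $Q_a$. Applying (6) at $w$, $w^*$ and $w'$, together with (7), gives

$$Q_a(w)\le L^*+10\{(\eta/a)F+Z_n\}+K(F+1)/n .$$

For small $\eta$, therefore,

$$Q_a(w)\le(1+K\eta)L^*+K(Z_n+1).\tag{8}$$

Now consider Step 3, and put $\nu=E_wC(M)-C(w)$. Over the random draws, $C(\bar w)$ has mean $C(w)+\nu/s$, and $E_{\bar w}C(M)$ has mean $C(w)+\nu$. Hence $\hat Q_\tau(\bar w)$ has mean $\hat Q_{\bar a}(w)$. Fixing the draws never increases the conditional mean, so

$$\hat Q_\tau(\hat w)\le\hat Q_{\bar a}(w).$$

We also have $L(\hat w)\le Q_\tau(\hat w)$ and $Q_{\bar a}(w)\le(\bar a/a)Q_a(w)$. Combining these with (6) and (8), we obtain on $\mathcal G$

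$$L(\hat w)\le(\rho_n+K\eta)L^*+K(Z_n+1).\tag{9}$$

By (C4), $R^*\to\infty$, and by (2), $L^*\to\infty$ in probability. Since $\eta$ is arbitrary, (9) proves the assertion in probability.

For the mean, we need a bound outside $\mathcal G$. If the procedure passes Step 1, the eigenvalues of $V$ lie in $[n^{-2},n^2]$ and $C(\hat w)\le\hat Q_\tau(\hat w)\le U$. In every case, then,

$$\|P_FY-\hat\Gamma(\hat w)\|^2\le n^4\|P_FY-\hat\Gamma(M^0)\|^2+2n^4 .$$

The right-hand side does not decrease if $M^0$ is replaced by a risk minimizer. Hence $L(\hat w)\le Kn^4(R^*+\|\mathcal E\|^2)$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $o(R^*)$ to $E(L(\hat w))$. The assertion in mean now follows from (9) and $E(L^*)\le R^*$.

Finally, suppose that $Y$ is rounded to $n$ binary places. Every fit changes by $O(n2^{-n})$, and so does $V$ on $\mathcal G$. Thus on $\mathcal G$, $C(w)$ changes by at most $Kn2^{-n}\{L(w)+n^2\}$, which is absorbed in (3). The bounds used in (7) and outside $\mathcal G$ change only in their constants, so the proof applies to the rounded data. □

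*Proof of Proposition 3.2.* Chi-square tail bounds and (C2) give $\max_j|S_{jj}-\Sigma_{jj}|=o_p(1)$. Apply (5) with $V=I$, and use (C4). Up to a term free of $M$, the criterion equals $E\|r_M\|^2+o_p(1)R(M)$, uniformly in $M$. Moreover,

$$\lambda_{\min}(\Theta)E\|r_M\|^2\le R(M)-b_n\le\lambda_{\max}(\Theta)E\|r_M\|^2 .$$

Hence the minimizer $\hat M$ satisfies $R(\hat M)\le\{\kappa+o_p(1)\}R^*$, and (2) completes the proof. □

### A.3 Proof of Theorem 4.1

Suppose that a procedure attains $\rho<\kappa/s$. Decreasing $\kappa$ slightly, we may take it to be rational. Fix $\rho'\in(\rho,\kappa/s)$. Choose $\delta>0$ and $\theta\in(0,1)$ so small that

$$\rho'(1+3\theta\sqrt\kappa)^2<\Big(\sqrt{s/\kappa+3s^2\delta}+\theta\sqrt{2s+2}\Big)^{-2}.\tag{10}$$

Transform a given instance of $\mathrm{Gap}(\varepsilon_0)$ by Lemma A.3. Decrease $\theta$ so that $\theta/\sqrt D$ is rational, and put $t=\lceil D/\delta\rceil$. Below, $e_i$, $e_v$ and $e_{(v,b)}$ denote standard basis vectors.

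**The covariance matrix.** A response is a pair $\omega=(u,\sigma)$. Here $u$ is a left vertex, and $\sigma=(\sigma_v)_{v\sim u}$ assigns to each neighbor a vector in $\{\pm e_1,\ldots,\pm e_t\}\subset\mathbb R^t$. There are $p_0=N^q(2t)^D$ such responses. For each $\omega$ and each label $a$ of $u$, define the unit vectors

$$\ell_\omega=D^{-1/2}\sum_{v\sim u}e_v\otimes\sigma_v,\qquad z_{\omega,a}=D^{-1/2}\sum_{v\sim u}e_{(v,\pi_{uv}(a))}\otimes\sigma_v .$$

Let $\Lambda$ be the matrix with rows $\ell_\omega^\top$, and $\Pi$ the projection onto its column space. These responses are given the covariance matrix

$$\Sigma_0=\Pi+(I-\Pi)/\kappa .$$

**The design and the mean.** Take further standard basis vectors $f_\omega$, $g_{\omega,a}$ and $g'_{\omega,l}$ for $1\le l\le s+1$, orthogonal to the space containing the $z_{\omega,a}$. The columns of $X$ are

$$x_{\omega,a}=f_\omega-\theta z_{\omega,a}+\theta^2g_{\omega,a},\qquad x'_\omega=f_\omega+\sum_{l=1}^{s+1}g'_{\omega,l},\qquad g'_{\omega,l}.$$

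They are rational and linearly independent. Response $\omega$ has mean $nf_\omega$, which lies in their span.

Choose $n$ so that $p_0\le G_n$, the number of these columns is at most $k_n$, and the space containing the $z_{\omega,a}$ has dimension at most $n-k_n$. Complete $X$ to $k_n$ columns with new standard basis vectors. Place the $p_0$ responses in different groups. Let all other responses be independent standard normal noise.

The last two requirements on $n$ hold beyond a polynomial in the input length. The first holds beyond a polynomial in $N$ in case (i), and beyond a computable function of $N$ in case (ii).

**Lemma A.4.** *If the game has value 1, then $R^*\le n^2\theta^2p_0(1+3\theta\sqrt\kappa)^2+\kappa p_n$.*

*Proof.* Let $(a_u,b_v)$ satisfy all edges. Give the group of $\omega=(u,\sigma)$ the variable $x=x_{\omega,a_u}$, and the remaining groups any variable. The residual of $f_\omega$ after projection on $x$ is $f_\omega-x/\|x\|^2$, which is within $3\theta^2$ of $\theta z_{\omega,a_u}$.

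We have $z_{\omega,a_u}=\Psi\ell_\omega$ for the linear map $\Psi:e_v\otimes y\mapsto e_{(v,b_v)}\otimes y$. The matrix $Z$ with these columns is therefore $\Psi\Lambda^\top$. Thus $Z\Pi=Z$ and $\|Z\|^2_{\Sigma_0^{-1}}=p_0$. The triangle inequality bounds the squared bias by the first term of the assertion. The variance is at most $\kappa p_n$. □

**A lower bound for every sparse estimate.** Suppose that at most $s$ columns have been chosen for each response. Fix $\omega=(u,\sigma)$. For $v\sim u$, let $B_{\omega,v}$ be the set of labels $\pi_{u'v}(a')$, where $x_{(u',\sigma'),a'}$ ranges over the columns chosen for $\omega$ with $u'\sim v$. Then $\#B_{\omega,v}\le s$.

Let $O_\omega$ consist of $\omega$ and every $\omega'$ such that some $x_{\omega',a'}$ is chosen for $\omega$. For $\omega'\in O_\omega$, pick an index $l(\omega')$ such that $g'_{\omega',l(\omega')}$ is not chosen for $\omega$. Define

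$$h^0_\omega=D^{-1/2}\sum_{v\sim u}\ \sum_{b\in B_{\omega,v}}e_{(v,b)}\otimes\sigma_v,$$

$$h_\omega=h^0_\omega+\theta\sum_{\omega'\in O_\omega}(\ell_\omega^\top\ell_{\omega'})\big(f_{\omega'}-g'_{\omega',l(\omega')}\big).$$

For a chosen column $x_{\omega',a'}$, the definition of $B_{\omega,v}$ gives $z_{\omega',a'}^\top h_\omega^0=\ell_\omega^\top\ell_{\omega'}$. Hence $h_\omega$ is orthogonal to that column. By construction it is also orthogonal to every $x'_{\omega'}$, to the chosen $g'_{\omega',l}$, and to the added columns. Furthermore,

$$f_\omega^\top h_\omega=\theta,\qquad\|h^0_\omega\|^2\le s,\qquad\|h_\omega-h^0_\omega\|^2\le2\theta^2(s+1).$$

Let $H$ and $H^0$ have the columns $h_\omega$ and $h^0_\omega$, and put

$$\varphi=\|H^0\Pi\|^2/p_0 .$$

This number lies in $[0,s]$ and can be computed from the chosen columns in polynomial time. We have $\|H^0\|^2_{\Sigma_0}\le p_0(s/\kappa+\varphi)$. For any estimate $\tilde\Gamma$ using the chosen columns, the inner product of $H$ with the corresponding $p_0$ columns of $\Gamma-\tilde\Gamma$ equals $n\theta p_0$. The Cauchy–Schwarz inequality gives

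$$L(\tilde\Gamma)\ge\frac{(n\theta p_0)^2}{\|H\|_{\Sigma_0}^2}\ge n^2\theta^2p_0\Big(\sqrt{s/\kappa+\varphi}+\theta\sqrt{2s+2}\Big)^{-2}.\tag{11}$$

**Lemma A.5.** *If the game has value at most $\delta$, then $\varphi\le3s^2\delta$ for every choice of columns.*

*Proof.* Draw $\omega=(u,\sigma)$ uniformly, and then a uniform neighbor $v$ of $u$. Let $i_v$ be the position of the nonzero entry of $\sigma_v$. Probabilities and expectations in this proof refer to these draws.

The vectors $\sigma_v$ are independent, with mean zero and covariance $I_t/t$. Hence $\Lambda^\top\Lambda$ is diagonal, with block $p_0Pr(v)I_t/t$ at $v$. The block of $H^0\Lambda$ at $v$ is $p_0Pr(v)D^{1/2}E(h^0_\omega\sigma_v^\top\mid v)$. It follows that

$$\varphi=Dt\,E\big\|E(h^0_\omega\sigma_v^\top\mid v)\big\|^2 .\tag{12}$$

Split the rows of the inner matrix according to the right vertex $v'$ to which they belong.

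First consider $v'\ne v$. By Jensen's inequality, we may also condition on $u$. For each $v'\sim u$ and each pair $(i,i')$, the event $\{i_v=i,\ i_{v'}=i'\}$ has probability $t^{-2}$. The absolute values of the corresponding entries therefore sum over the labels $b$ to at most $D^{-1/2}s/t^2$. These rows contribute to (12) at most

$$Dt\cdot Dt^2\cdot\frac{s^2}{Dt^4}=\frac{s^2D}{t}\le s^2\delta .$$

The rows with $v'=v$ contribute

$$E\sum_bPr(b\in B_{\omega,v}\mid v,i_v)^2\le s\,Pr\{b^*(v,i_v)\in B_{\omega,v}\},\tag{13}$$

where $b^*(v,i)$ maximizes $Pr(b\in B_{\omega,v}\mid v,i_v=i)$ over $b$.

Fix $l\le s$. If the $l$th column chosen for $\omega$ has the form $x_{(u,\sigma'),a'}$, put $a_l(\omega)=a'$. Otherwise let $a_l(\omega)$ be any label of $u$. This column can place $b^*(v,i_v)$ in $B_{\omega,v}$ in only two ways.

The first is that it belongs to a left vertex $u'\ne u$ adjacent to $v$. Given $\omega$, this has probability at most $\delta$ by Lemma A.3(b).

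The second is that $\pi_{uv}(a_l(\omega))=b^*(v,i_v)$. To bound its probability, draw $\sigma_v$ independently for all right vertices at once. Given these draws, the maps $u\mapsto a_l(u,(\sigma_v)_{v\sim u})$ and $v\mapsto b^*(v,i_v)$ form a labeling of the game. So this probability is also at most $\delta$.

Summing over $l$ bounds (13) by $2s^2\delta$, which proves the lemma. □

**Completion of the proof.** By (11) and $\varphi\le s$, every candidate has $R(M)\ge cn^2$. Also $R(M)\le\kappa(n^2p_0+p_n)$ and $\log\#(\mathcal M_n)=G_n\log k_n=o(n)$. Hence every sequence of constructed triples is admissible.

Run the procedure on simulated data, and accept the instance if $\varphi>3s^2\delta$. By Lemma A.5, an unsatisfiable instance of $\mathrm{Gap}(\varepsilon_0)$ is never accepted.

For a satisfiable instance, Lemma A.2 gives $L(\tilde\Gamma)\le\rho'R^*$ with probability bounded away from zero, once $n$ exceeds a constant. On this event, Lemma A.4, (10) and (11) force $\varphi>3s^2\delta$, because $\kappa p_n=o(n^2)$. A constant number of repetitions therefore solves $\mathrm{Gap}(\varepsilon_0)$ with one-sided error.

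The running time is polynomial in $n$ and the input length. By the choice of $n$, this contradicts (H1) in case (i) and (H2) in case (ii). □

### A.4 Proof of Theorem 4.3

Consider 3SAT formulas in which each clause has three distinct variables and each variable occurs in five clauses. By Feige (1998), there is an $\varepsilon_1>0$ for which it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\varepsilon_1$ of the clauses. We prove the theorem with $c_0=\varepsilon_1/408$. As before, we may take $\kappa$ rational.

Replace each clause by the equation stating that its three literals and two new binary unknowns sum to 3. This gives a system $A\xi=h$ in $N$ binary unknowns, with $5N/13$ equations. The matrix $A$ has at most five nonzero entries, all $\pm1$, in each row and column. Its operator norm is thus at most 5, and $\|h\|\le3\sqrt N$. For a satisfiable formula the system has a binary solution. In the other case,

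$$\|A\xi-h\|^2\ge\varepsilon_1N/3\quad\text{for all }\xi\in\{0,1\}^N.\tag{14}$$

Fix a large integer $t\ge\sqrt\kappa$. Create a cluster of $t$ responses for each unknown, and one anchor cluster of $t^3N$ responses. Put $p=k=(t+t^3)N$ and $n=p^2$.

For $z\in\mathbb R^p$, let $\xi_i$ be its mean on cluster $i$, and let $\xi_0$ be $t$ times its mean on the anchor cluster. Let $W(z)$ be its sum of squares within all $N+1$ clusters. Then

$$\|z\|^2=W(z)+t\|\xi\|^2+tN\xi_0^2 .$$

Define a symmetric matrix $\Phi$ by

$$z^\top\Phi z=W(z)+\frac t{34}\|A\xi-\xi_0h\|^2 .$$

By the Cauchy–Schwarz inequality, its eigenvalues lie in $[0,1]$. Set $\Theta=I+(\kappa-1)\Phi$. Let $\gamma\in\mathbb R^p$ equal $1/t$ on the anchor cluster and 1 elsewhere. Rows $2,\ldots,k$ of $\Gamma$ equal $\gamma^\top$, and the other rows are zero.

For a model $M$, let $J_M$ be the diagonal indicator matrix of the responses that use the larger model, and put $z=(I-J_M)\gamma$. Then

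$$\frac{R(M)-p}{k-1}=\|z\|^2+(\kappa-1)z^\top\Phi z+\mathrm{tr}(\Theta J_M\Sigma J_M).\tag{15}$$

The last term is the squared Frobenius norm of a matrix similar to $J_M$, so it is at least $\mathrm{tr}(J_M)$. If a fraction $\psi$ of the anchor responses use the larger model, then $\xi_0=1-\psi$ and

$$\|z\|^2+\mathrm{tr}(J_M)=tN\{2+(t^2-1)\psi\}.\tag{16}$$

Thus $R(M)$ lies between two constant multiples of $p^2$, while $\#(\mathcal M_n)=2^p$. For sample sizes at which no formula is embedded, take $\Sigma=I$ and $\gamma=(1,\ldots,1)^\top$. Every resulting sequence is admissible.

Suppose that the formula is satisfiable. Use the smaller model on the anchor cluster and on the clusters where a binary solution equals 1. Then $\psi=0$ and $z^\top\Phi z=0$. The $(N+1)$-dimensional space of vectors constant on clusters is invariant under $\Theta$ and $J_M$, and $\Theta=\kappa I$ on its orthogonal complement. The last term of (15) is therefore at most $\mathrm{tr}(J_M)+\kappa(N+1)$, and

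$$R^*\le p+2tN(k-1)(1+\kappa/t).\tag{17}$$

Suppose instead that (14) holds. For any $M$ we have $\xi\in[0,1]^N$. Let $\xi^\circ$ be a nearest binary vector. Then

$$W(z)\ge t\sum_i\xi_i(1-\xi_i)\ge t\|\xi-\xi^\circ\|^2 .$$

By the triangle and Cauchy–Schwarz inequalities,

$$\frac{\varepsilon_1N}3\le\big(\|A\xi-\xi_0h\|+5\|\xi-\xi^\circ\|+3\psi\sqrt N\big)^2\le68\Big(\frac{z^\top\Phi z}t+\psi N\Big).$$

Since $t^2-1\ge\kappa-1$, equations (15) and (16) give

$$R(M)\ge2tN(k-1)\{1+c_0(\kappa-1)\}\quad\text{for every }M.\tag{18}$$

Now let a polynomial-time procedure $\hat M$ attain $\rho<1+c_0(\kappa-1)$. Choose $\rho'>\rho$ and $t$ such that $\rho'(1+\kappa/t)<1+c_0(\kappa-1)$. Simulate the data, compute $R(\hat M)$ from (15), and accept if it is below the right-hand side of (18).

A formula satisfying (14) is never accepted. By Lemma A.2, (2) and (17), a sufficiently large satisfiable formula is accepted with probability bounded away from zero. This contradicts (H1). □
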